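# Generalized regression for continuous time functional data when the response is lost at random but recovered informatively

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel estimation of a generalized regression function from a stationary ergodic process $(X_t,Y_t,\zeta_t)$, where $X$ is functional and $Y_t$ is recorded only when $\zeta_t=1$. In continuous time a gap in the record has two ends, a failure and a repair. We ask which end has to occur at random, and show that either one suffices, at very different costs. If failures are at random, repairs may depend arbitrarily on the hidden responses, and one estimator is strongly consistent under ergodicity, without knowledge of the failure hazard. When the hazard is known and gaps have exponential tails, we find the minimax rate. The usual term $(T\phi(h))^{-1/2}$, where $\phi$ is the small ball probability, becomes $(T\phi(h))^{-p/(1+p)}$. The response probability $p$ thus moves from the constant to the exponent. If instead repairs are at random and failures are arbitrary, the usual rate survives. Identification is lost under sampling at any small fixed mesh.

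**Keywords:** Continuous time ergodic processes, functional data, inverse probability weighting, minimax rate, missing not at random, sampling mesh.

## 1 Introduction

Consider a stationary ergodic process $(X_t,Y_t,\zeta_t)_{t\in\mathbb R}$ with values in $\mathcal E\times\mathbb R\times\{0,1\}$, where $(\mathcal E,d)$ is a separable semi-metric space. The available record is $(X_t,\zeta_t,\zeta_tY_t)_{0\le t\le T}$. Given a Borel function $\psi:\mathbb R\to[0,1]$, we wish to estimate
$$m(x)=\mathbb E(\psi(Y_t)\mid X_t=x).$$
Indicator functions $\psi$ give the conditional distribution function and the conditional quantiles.

Chaouch and Laïb (2021) studied this problem under the *missing at random* (MAR) condition $\mathbb P(\zeta_t=1\mid X_t,Y_t)=p(X_t)$. Their variance bound is proportional to $1/(p(x)T\phi(h))$, so missingness only affects a constant. Their work follows Ferraty et al. (2013) and Ling et al. (2015) in discrete time, and Chaouch and Laïb (2019) for finite-dimensional covariates.

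The MAR condition comes from discrete time, where a single event decides whether a response is lost. In continuous time there are two events: a *failure*, when $\zeta$ jumps to $0$, and a *repair*, when it returns to $1$. Take the smart meters that motivate Chaouch and Laïb (2021). The load that trips a meter is recorded up to the moment of failure. The length of the outage, however, may depend on unrecorded weather that also drives consumption. This suggests our question: *can $m$ be estimated if only one end of each gap is at random, and at what rate?*

Methods for informative missingness usually add structure, such as shadow variables (see Díaz, 2026) or a parametric state space model (Sunesh et al., 2026). Dropout driven by observed responses is classically handled by inverse probability of censoring weights (Robins and Rotnitzky, 1992; Robins et al., 1995); see Aue et al. (2026) for a recent treatment of Gauss–Markov processes. That literature uses many independent subjects. Here there is one trajectory, and every observed stretch starts at an informative time.

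The closest result we know is in off-policy evaluation. Hu and Wager (2023) weight by a fixed length of history in a partially observed Markov decision process. They obtain the minimax error $T^{-1/(2+t_0\zeta_\pi)}$, where $t_0$ is a mixing time and $\zeta_\pi$ a worst-case overlap constant. We borrow their idea of truncating the weights, and for constant rates our exponent formally agrees with theirs. Their lower bound allows actions to affect states and rewards, so it does not cover missingness, which leaves the response unchanged. They also assume the assignment mechanism known.

This paper answers the question in four steps.

1. Failures at random suffice for strong consistency, with an unknown hazard of arbitrary memory, arbitrary repairs and no mixing (Theorem 3.1).
2. With failure rate $\lambda$ and repair rate at least $\rho$, the error is of order $h^\beta+(T\phi(h))^{-p/(1+p)}$, where $p=\rho/(\lambda+\rho)$ and $\beta$ is the Hölder exponent of $m$. This is minimax given the resulting bound on gap lengths. When the rates depend on $X_t$, windows of variable length attain a sharp exponent, which is the same at every point $x$ (Theorems 3.2 and 3.3).
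3. Repairs at random give the complete data rate, whatever the failures (Proposition 3.5).
4. The continuous record is essential, since a sampled record does not identify $m$ (Proposition 3.7).

Section 2 gives the framework and Section 3 the results. Section 4 contains examples and Section 5 treats conditional quantiles. The proofs are in Section 6.

## 2 Framework and assumptions

We suppose that $(X_t,Y_t,\zeta_t)=(X_0,Y_0,\zeta_0)\circ\theta_t$ for a measurable, measure preserving, ergodic flow $(\theta_t)$. Paths are right-continuous, and $\zeta$ has finitely many jumps on bounded intervals. Let $N(A)$ be the number of failures in $A\subset\mathbb R$, and put
$$\mathcal X=\sigma(X_s:s\in\mathbb R),\qquad \mathcal Z=\sigma(X_s,Y_s:s\in\mathbb R),$$
$$\mathcal H_t=\mathcal Z\vee\sigma(\zeta_s:s\le t),\qquad \mathcal O_t=\sigma(X_s,\zeta_s,\zeta_sY_s:s\le t).$$
Thus $\mathcal H_t$ contains all responses, including hidden and future ones, while $\mathcal O_t$ is the observed past.

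Fix $x\in\mathcal E$ such that $\phi(h):=\mathbb P(d(x,X_0)\le h)>0$ for all $h>0$. Fix a kernel with $k_0\mathbf 1_{[0,1]}\le K\le \mathbf 1_{[0,1]}$, where $k_0>0$. Write
$$\Delta_t=K\big(d(x,X_t)/h\big),\qquad D_T=\int_0^T\Delta_t\,dt,\qquad \widetilde m_T=\frac1{D_T}\int_0^T\Delta_t\,\psi(Y_t)\,dt .$$
The last quantity is the kernel estimator that complete data would give.

Let $\lambda,\rho:\mathcal E\to[c_0,c_1]\subset(0,\infty)$ be Borel functions. We abbreviate $\int_s^t\rho(X_v)dv$ to $\int_s^t\rho$, and likewise for $\lambda$.

**(A1) (Failures at random).** There is an $\mathcal O_0$-measurable $\mu_0$ such that $\mu_t=\mu_0\circ\theta_t$ satisfies $0\le\mu_t\le\zeta_t\lambda(X_t)$ and, for each $s$, the process $N((s,t])-\int_s^t\mu_vdv$, $t\ge s$, is an $(\mathcal H_t)$-martingale.

**(A2) (Length of the gaps).** For some $\Gamma\ge1$ and all $s\le t$,
$$\mathbb P(\zeta=0\text{ on }[s,t]\mid\mathcal X)\le\Gamma\exp\Big(-\int_s^t\rho\Big).$$

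**(A3) (Conditions on the complete data).**

(i) $|m(z)-m(z')|\le c_m\,d(z,z')^\beta$ for some $c_m>0$ and $\beta\in(0,1]$.

(ii) For some $\kappa\ge1$ and all $T,h>0$, both $D_T$ and $\int_0^T\Delta_t(\psi(Y_t)-m(X_t))dt$ have variance at most $\kappa T\phi(h)$.

**(A4) (Effective response probability).** Define $L(u)$ by $\int_{-L(u)}^0(\lambda+\rho)=u$. There are $p_*\in(0,1)$ and $\kappa'<\infty$ such that
$$\mathbb E\Big[\exp\Big(-\int_{-L(u)}^0\rho\Big)\,\Big|\,X_0\Big]\le\kappa'e^{-p_*u}\qquad\text{for all }u\ge0 .$$

When the hazard $(\mu_t)_{0\le t\le T}$ is known, we use the following estimator. For a parameter $u\ge0$, set
$$a_t=\inf\Big\{s\ge0:\int_s^t(\lambda+\rho)\le u\Big\},\qquad w_t=\zeta_t\,\mathbf 1\{N((a_t,t])=0\}\exp\Big(\int_{a_t}^t\mu_vdv\Big),$$
$$\widehat m_T=\frac{\int_0^Tw_t\Delta_t\,\psi(Y_t)\,dt}{\int_0^Tw_t\Delta_t\,dt},\tag{2.1}$$
with $\widehat m_T=\psi(0)$ if the denominator vanishes. Responses recorded soon after a failure are discarded, and the others are weighted up. The choice $u=0$ gives the estimator of Chaouch and Laïb (2021).

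### 2.1 Comments on the assumptions

Condition (A1) allows $\mu_t=\zeta_t f(X_t,Y_t)$, so the response may switch off its own sensor. It neither implies nor follows from MAR. It says nothing about repairs.

Condition (A2) involves only the observable pair $(X,\zeta)$. It holds with $\Gamma=1$ if repairs occur at a rate of at least $\rho(X_t)$, whatever else that rate depends on. Condition (A3)(ii) is the usual variance bound for complete data, and is needed only for rates.

Put $p(z)=\rho(z)/(\lambda(z)+\rho(z))$. This is the response probability of an on/off Markov chain with the covariate frozen at $z$. Condition (A4) always holds with $p_*=\inf p$, and in particular with $p_*=p$ for constant rates. A larger value is often available.

Call $X$ a *step design* if $X_t=\chi_j$ on the cell $I_j=[s_j,s_{j+1})$, where $s_j=U+j$. Here the $\chi_j$ are i.i.d. with an arbitrary law $\nu$ on $\mathcal E$, and $U$ is an independent uniform variable on $(-1,0]$. By Lemma 6.3, a step design satisfies (A4) with $p_*$ the unique root in $(0,1)$ of
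$$\int\exp\{p_*\lambda(z)-(1-p_*)\rho(z)\}\,\nu(dz)=1.\tag{2.2}$$

## 3 Main results

### 3.1 Almost sure consistency

**Theorem 3.1 (Consistency with unknown hazard).** *There is an estimator $\check m_T$, depending only on the record and on $(x,\psi,K,c_m,\beta)$, such that $\check m_T\to m(x)$ a.s. for every stationary ergodic process satisfying $\mathbb P(\zeta_0=1)>0$, (A3)(i), and (A1) for some bounded $\lambda$.*

The estimator is built in Section 6. It learns the hazard by a mixture of predictors, as in universal prediction (Algoet, 1992), and then reconciles countably many worst-case bounds of the type of Manski (1989). A known modulus of continuity is also used for complete ergodic data by Yakowitz et al. (1999).

### 3.2 Risk evaluation

**Theorem 3.2 (Upper bound).** *Assume (A1)–(A4) and $T\phi(h)\ge1$, and take $u=(1+p_*)^{-1}\log(T\phi(h))$. Then*
$$\mathbb E|\widehat m_T-m(x)|\le c_mh^\beta+C\,(T\phi(h))^{-p_*/(1+p_*)},$$
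*where $C$ depends only on $k_0,c_0,\Gamma,\kappa,\kappa'$.*

The two terms are balanced by
$$h_T=\inf\{h>0:\ T\phi(h)\,h^{\beta(1+1/p_*)}\ge1\}.$$

Now fix a step design, the functions $\lambda,\rho$ and the constants $\Gamma,\kappa,c_m,\beta$. Let $\mathcal P$ be the set of laws of stationary ergodic processes that have this design and satisfy (A1)–(A3).

**Theorem 3.3 (Minimax rate).** *Suppose that $\psi$ takes the values $0$ and $1$, and let $p_*$ solve (2.2). There are $0<c\le C<\infty$ such that, for all large $T$,*
$$c\,h_T^\beta\le\inf_{m_T}\ \sup_{P\in\mathcal P}\ \mathbb E_P|m_T-m(x)|\le C\,h_T^\beta .$$
*The infimum is over all estimators based on the record and on $(\mu_t)_{0\le t\le T}$. The lower bound already holds for laws with $\mu_t=\zeta_t\lambda(X_t)$.*

**Remark 3.4.** (i) No regularity of $\phi$ is required. One of the two laws used in the lower bound satisfies MAR exactly.

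(ii) A parametric hazard can be estimated at no cost in the rate. The windows $(a_t,t]$ have length at most $u/(2c_0)$. Hence a uniform error $e_T$ in the hazard changes (2.1) by at most $\exp(ue_T/c_0)-1$. Since $u\le\log T$ and $h_T^\beta\ge T^{-p_*/(1+p_*)}$, this is $o_{\mathbb P}(h_T^\beta)$ when $e_T=O_{\mathbb P}(T^{-1/2})$.

(iii) We prove optimality for step designs only. We do not determine the rate for a nonparametric unknown hazard.

Next we exchange the two ends of the gap. Let $N'$ count the repairs.

**Proposition 3.5 (Repairs at random).** *Assume (A3), and suppose that $N'$ has $(\mathcal H_t)$-intensity $(1-\zeta_t)\rho(X_t)$. Failures may be arbitrary. Let*
$$m_T^\circ=1\wedge\frac1{D_T}\int_{(0,T]}\Delta_t\,\psi(Y_t)\Big(\zeta_t\,dt+\frac{N'(dt)}{\rho(X_t)}\Big),$$
*with $m_T^\circ=0$ if $D_T=0$. Then $\mathbb E|m^\circ_T-m(x)|\le c_mh^\beta+C(T\phi(h))^{-1/2}$.*

This case is easier because a random repair samples the hidden part of the path. The same principle underlies the follow-up of nonrespondents (Hansen and Hurwitz, 1946) and Poisson sampling of time averages (Wolff, 1982).

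### 3.3 Confidence intervals

Put $R_t=\int_{a_t}^t\rho$ and $o_t=\mathbf 1\{\zeta=0\text{ on }[a_t,t]\}$. The following two quantities can be computed from the record:
$$B_T=\frac1{D_T}\int_0^T\Delta_to_t\,dt,\qquad v_T^2=\frac{2e^u}{c_0D_T^2}\int_0^T\Delta_te^{-R_t}dt .$$

**Proposition 3.6 (Finite sample interval).** *Assume (A1) only. For all $T,h,u$ and $\alpha\in(0,1)$, on $\{D_T>0\}$,*
$$\mathbb P\big(|\widehat m_T-\widetilde m_T|\le B_T+v_T/\sqrt\alpha\ \big|\ \mathcal Z\big)\ge1-\alpha .$$

Any error bound for the complete data estimator therefore transfers to $\widehat m_T$. Here $\rho$ is only a tuning function, since (A2) is not used.

### 3.4 Sampling schemes

**Proposition 3.7 (Loss of identification).** *Suppose that $\psi$ takes the values $0$ and $1$. Let $\delta\in(0,1]$ satisfy $c_0\delta\le e^{-c_1\delta}$. There are two laws in $\mathcal P$, both with $\mu_t=c_0\zeta_t$, under which $(X_{k\delta},\zeta_{k\delta},\zeta_{k\delta}Y_{k\delta})_{k\in\mathbb Z}$ has the same distribution, but whose values of $m(x)$ differ by at least $\frac12\tanh(c_0\delta/4)$.*

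No estimator based on such a mesh is consistent on $\mathcal P$. A vanishing mesh $\delta_T$ can retain the rate of Theorem 3.3 only if $\delta_T=O(h_T^\beta)$.

## 4 Examples

**Example 1: failure of the MAR estimator.** Let $\psi(Y)$ be a Markov chain on $\{0,1\}$ that flips at rate $1$. Let failures occur at rate $\psi(Y_t)$ and repairs at rate $1$, all independently of $X$. The probabilities $\pi_i=\mathbb P(\psi(Y_0)=i,\zeta_0=1)$ solve $2\pi_0=\pi_1+\frac12$ and $3\pi_1=\pi_0+\frac12$. So $\pi_0=0.4$ and $\pi_1=0.3$. For every fixed $h$, the estimator with $u=0$ tends to $3/7$, whereas $m\equiv1/2$.

**Example 2: the role of dimension.** If $\phi(h)\asymp h^{k}$, the minimax rate is
$$T^{-\beta/(\beta+\beta/p_*+k)},$$
in place of the classical $T^{-\beta/(2\beta+k)}$. If $-\log\phi(h)\asymp h^{-a}$, as is common for Gaussian curves, it is $(\log T)^{-\beta/a}$. In that case informative repairs do not change the order of the risk.

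**Example 3: the exponent is not local.** Let $(\lambda,\rho)=(1,9)$ on a neighbourhood of $x$ of $\nu$-measure $1/2$, and $(9,1)$ elsewhere. Then $p(x)=0.9$ and $\inf p=0.1$, while (2.2) gives
$$p_*=-\tfrac1{10}\log\tfrac12(e^{-1}+e^{-9})\approx0.169 .$$
Neither the local value nor the worst-case value gives the correct rate.

## 5 Application to conditional quantiles

With $\psi=\mathbf 1_{(-\infty,y]}$, formula (2.1) estimates $F(y|x)=\mathbb P(Y_0\le y\mid X_0=x)$. The weights are nonnegative and do not depend on $y$, so the estimate $\widehat F_T(\cdot|x)$ is a distribution function. Let $\widehat q_T$ and $q$ be the $\alpha$-quantiles of $\widehat F_T(\cdot|x)$ and $F(\cdot|x)$.

Assume (A1), (A2) and (A4). Suppose that, for $|y-q|\le\eta_0$, condition (A3) holds with fixed constants and $|F(y|x)-\alpha|\ge g_0|y-q|$, where $g_0>0$. Take $h=h_T$ and $u$ as in Theorem 3.2.

If $|\widehat q_T-q|>\eta$ with $\eta\le\eta_0$, then $|\widehat F_T(y|x)-F(y|x)|\ge g_0\eta$ at one of the points $y=q\pm\eta$. Markov's inequality gives, for large $T$,
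$$\mathbb P(|\widehat q_T-q|>\eta)\le Ch_T^\beta/(g_0\eta).$$
Hence $\widehat q_T-q=O_{\mathbb P}(h_T^\beta)$.

## 6 Proofs

We begin with three lemmas. For a set $A$, put $V(A)=\mathbf 1\{N(A)=0\}\exp\int_A\mu_vdv$.

**Lemma 6.1.** *Assume (A1).*

(i) *If $A$ is a union of at most two intervals $(a,b]\subset(0,T]$ with $\mathcal Z$-measurable endpoints, then $\mathbb E[V(A)\mid\mathcal Z]=1$.*

(ii) *For $a\le t$, we have $V((a,t])=\zeta_tV((a,t])+\mathbf 1\{\zeta=0\text{ on }[a,t]\}$.*

**Proof.** (i) The process $E_v=V(A\cap(0,v])$ solves
$$E_v=1-\int_{(0,v]}E_{s-}\mathbf 1_A(s)\,(N(ds)-\mu_sds).$$
The integrand is bounded by $e^{c_1T}$, and is predictable because $\mathcal Z\subset\mathcal H_0$. Hence $E$ is a martingale.

(ii) The event $\{\zeta_t=0,\ N((a,t])=0\}$ equals $\{\zeta=0\text{ on }[a,t]\}$. On it $\mu$ vanishes on $[a,t]$, so $V((a,t])=1$. ∎

**Lemma 6.2.** *Under (A1), on $\{D_T>0\}$ we have $|\widehat m_T-\widetilde m_T|\le B_T+Q_T$, where $\mathbb E[Q_T^2\mid\mathcal Z]\le v_T^2$.*

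**Proof.** Write $A_t=(a_t,t]$, $V_t=V(A_t)$, $\psi_t=\psi(Y_t)$ and $\langle f\rangle=D_T^{-1}\int_0^T\Delta_tf_tdt$. We have $\langle w(\psi-\widehat m_T)\rangle=0$, and $w_t=V_t-o_t$ by Lemma 6.1(ii). Therefore
$$\widehat m_T-\widetilde m_T=\langle(V-1)(\psi-\widehat m_T)\rangle-\langle o\,(\psi-\widehat m_T)\rangle .$$
The last term is at most $B_T$ in absolute value. Since $\psi-\widehat m_T=(1-\widehat m_T)\psi-\widehat m_T(1-\psi)$, the first is at most
$$Q_T=\max\big\{|\langle(V-1)\psi\rangle|,\ |\langle(V-1)(1-\psi)\rangle|\big\}.$$

For $s\le t$, we have $V_sV_t=V(A_s\cup A_t)\exp\int_{A_s\cap A_t}\mu_vdv$. By Lemma 6.1(i), the conditional covariance of $V_s$ and $V_t$ is zero if $s\le a_t$. Otherwise
$$0\le\operatorname{Cov}(V_s,V_t\mid\mathcal Z)\le\exp\int_{a_t}^s\lambda\le e^{u-R_t-c_0(t-s)}.$$
So, for any $\mathcal Z$-measurable process $0\le f_t\le1$,
$$\mathbb E\Big[\Big(\int_0^Tf_t(V_t-1)dt\Big)^2\,\Big|\,\mathcal Z\Big]\le\frac{2e^u}{c_0}\int_0^Tf_te^{-R_t}dt .$$
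Apply this to $f=\Delta\psi$ and $f=\Delta(1-\psi)$, and add the two bounds. ∎

For a step design, define $\ell_j\le s_j$ and $r_j$ by
$$\int_{\ell_j}^{s_j}(\lambda+\rho)=u,\qquad r_j=\int_{\ell_j}^{s_j}\rho .$$
The variable $r_j$ is a function of $\chi_{j-1},\dots,\chi_{j-k_u}$, where $k_u=\lceil u/(2c_0)\rceil$. Also $r_j\ge p_0u$, where $p_0=\inf p>0$.

**Lemma 6.3.** *For a step design, let $p_*$ solve (2.2) and put $\omega=\mathbb Ee^{-r_0}$. Then $e^{-c_1}\le\omega e^{p_*u}\le e^{c_1}$, and (A4) holds with $\kappa'=e^{3c_1}$.*

**Proof.** The left side of (2.2) is continuous and strictly increasing in $p_*$. It is below $1$ at $0$ and above $1$ at $1$, so the root exists and is unique.

The sequence $M_k=\exp\sum_{i=1}^k\{p_*(\lambda+\rho)-\rho\}(\chi_{-i})$ is a martingale with mean one. Stop it at the first $k$ for which $\sum_{i\le k}(\lambda+\rho)(\chi_{-i})\ge u$. This time is at most $k_u$. There, $\log M_k$ differs from $p_*u-r_0$ by the contribution of a fraction of one cell, hence by at most $c_1$. Optional stopping gives the first claim.

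The window $[-L(u),0]$ is obtained from $[\ell_0,s_0]$ by adding $[s_0,0]$ and removing an initial piece on which $\lambda+\rho$ integrates to at most $2c_1$. Hence $\int_{-L(u)}^0\rho\ge r_0-2c_1$. Since $r_0$ is independent of $X_0=\chi_0$, (A4) follows. ∎

### Proof of Theorem 3.1

*Step 1: learning the hazard.* Fix an integer $M\ge2$ and put $\mu^M_t=(\mu_t\vee M^{-1})\wedge M$. Let $O_t=(X_t,\zeta_t,\zeta_tY_t)$. Consider the features $\int_{t-r}^tf(O_s)ds$, where $r>0$ is rational and $f$ ranges over a countable family of indicators generating the Borel sets.

By Lebesgue's differentiation theorem and stationarity, for each fixed $s$ we have $\eta^{-1}\int_{s-\eta}^sf(O_v)dv\to f(O_s)$ a.s. as $\eta\downarrow0$. So the features at time $0$ generate $\mathcal O_0$ up to null sets.

Let $g^1_t,g_t^2,\dots$ enumerate the polynomials with rational coefficients in finitely many features, clipped to $[M^{-1},M]$. By martingale convergence and the Stone–Weierstrass theorem, $\mu_0^M$ lies in the $L^1$-closure of $\{g_0^i\}$. When computing from the record, replace $g^i_t$ by $1$ on the bounded initial interval where it would need data from before time $0$. This affects no time average.

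Define
$$\Lambda^i_t=\exp\Big(\int_{(0,t]}\log g^i_s\,N(ds)-\int_0^tg_s^i\,ds\Big),\qquad \widehat\mu_t=\frac{\sum_i2^{-i}\Lambda^i_{t-}g^i_t}{\sum_i2^{-i}\Lambda^i_{t-}} .$$
The sum $\sum_i2^{-i}\Lambda^i_t$ starts at $1$, has logarithmic derivative $-\widehat\mu_t$ between failures, and is multiplied by $\widehat\mu_t$ at a failure. Hence, for each $i$,
$$\int_{(0,T]}\log\widehat\mu_t\,N(dt)-\int_0^T\widehat\mu_t\,dt\ \ge\ \log\Lambda_T^i-i\log2.\tag{6.1}$$

For bounded predictable $H$, the martingale $\int_{(0,T]}H_t(N(dt)-\mu_tdt)$ has second moment $O(T)$. It is therefore $o(T)$ a.s., by Doob's inequality and the Borel–Cantelli lemma along dyadic times. Put $\varphi_a(v)=a\log v-v$. Then (6.1) and the ergodic theorem give
$$\liminf_T\frac1T\int_0^T\varphi_{\mu_t}(\widehat\mu_t)dt\ge\sup_i\mathbb E\varphi_{\mu_0}(g^i_0)\ge\mathbb E\varphi_{\mu_0}(\mu_0^M)=\lim_T\frac1T\int_0^T\varphi_{\mu_t}(\mu^M_t)dt .$$

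On $[M^{-1},M]$, the function $\varphi_{\mu_t}$ is maximal at $\mu_t^M$. As a function of $\log v$, its second derivative is at most $-1/M$. Thus $\varphi_{\mu_t}(\mu_t^M)-\varphi_{\mu_t}(v)\ge(v-\mu_t^M)^2/(2M^3)$, and
$$\frac1T\int_0^T(\widehat\mu_t-\mu^M_t)^2dt\to0\quad\text{a.s.}\tag{6.2}$$

*Step 2: bounds for $m(x)$.* Take integers $k,L\ge1$, and put $h=1/k$ and $\iota=(k,L,M)$. For $t\ge L$, let
$$\widehat w_t=\zeta_t\mathbf 1\{N((t-L,t])=0\}\exp\int_{t-L}^t(\widehat\mu_s-M^{-1})ds .$$
Let $w^*_t$, $t\in\mathbb R$, be the stationary process defined in the same way from $\mu^M$. By (6.2), $T^{-1}\int_L^T|\widehat w_t-w_t^*|dt\to0$ a.s. Set
$$m^-_{T,\iota}=\frac{\int_L^T\widehat w_t\Delta_t\psi(Y_t)dt}{D_T}-c_mh^\beta,\qquad m^+_{T,\iota}=1-\frac{\int_L^T\widehat w_t\Delta_t(1-\psi(Y_t))dt}{D_T}+c_mh^\beta,$$
using the values $0$ and $1$ when $T\le L$ or $D_T=0$. By the ergodic theorem these converge a.s. to
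$$m_\iota^-=\frac{\mathbb E[w_0^*\Delta_0\psi(Y_0)]}{\mathbb E\Delta_0}-c_mh^\beta,\qquad m^+_\iota=1-\frac{\mathbb E[w_0^*\Delta_0(1-\psi(Y_0))]}{\mathbb E\Delta_0}+c_mh^\beta .$$

Since $\mu^M-M^{-1}\le\mu$, Lemma 6.1(i) and stationarity give $\mathbb E[w^*_0\mid\mathcal Z]\le1$. Together with (A3)(i), this yields $m^-_\iota\le m(x)\le m^+_\iota$. By dominated convergence and Lemma 6.1,
$$\lim_{M\to\infty}(m_\iota^+-m^-_\iota)=2c_mh^\beta+\frac{\mathbb E[\Delta_0\mathbf 1\{\zeta=0\text{ on }[-L,0]\}]}{\mathbb E\Delta_0}.$$
The last term tends to $0$ as $L\to\infty$, by ergodicity and $\mathbb P(\zeta_0=1)>0$. Hence the intersection of all the intervals $[m^-_\iota,m^+_\iota]$ is $\{m(x)\}$.

*Step 3: the estimator.* Let $\check m_T$ be the smallest minimizer on $[0,1]$ of the continuous function
$$G_T(v)=\sum_\iota2^{-k-L-M}\min\{1,\ (m^-_{T,\iota}-v)_++(v-m^+_{T,\iota})_+\}.$$
Almost surely, $G_T(\check m_T)\le G_T(m(x))\to0$. Every limit point of $\check m_T$ therefore lies in every interval $[m^-_\iota,m^+_\iota]$, and so equals $m(x)$. ∎

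### Proof of Theorem 3.2

Put $n=T\phi(h)$ and $G=\{D_T\ge k_0n/2\}$. Since $\mathbb ED_T\ge k_0n$, condition (A3) gives
$$\mathbb P(G^c)\le\frac{4\kappa}{k_0^2n},\qquad \mathbb E\big[|\widetilde m_T-m(x)|\mathbf 1_G\big]\le c_mh^\beta+\frac{2\sqrt\kappa}{k_0\sqrt n}.\tag{6.3}$$

If $a_t>0$, then $R_t$ is the integral in (A4) shifted by $t$. If $a_t=0$, then $R_t\ge c_0t$. Hence $J=\int_0^T\Delta_te^{-R_t}dt$ satisfies
$$\mathbb EJ\le\kappa'ne^{-p_*u}+1/c_0\le Cne^{-p_*u}.$$

The time $a_t$ is $\mathcal X$-measurable. Approximating it from above by countably valued times in $[0,t]$, we get $\mathbb E[o_t\mid\mathcal X]\le\Gamma e^{-R_t}$ from (A2). Therefore
$$\mathbb E[B_T\mathbf 1_G]\le Ce^{-p_*u},\qquad \mathbb E[v_T^2\mathbf 1_G]\le Ce^{(1-p_*)u}/n=Ce^{-2p_*u}.$$
Finally, $e^{-p_*u}=n^{-p_*/(1+p_*)}\ge n^{-1/2}$, and the error is at most $1$ on $G^c$. Lemma 6.2 and (6.3) complete the proof. ∎

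### Proof of Theorem 3.3

We have $0<h_T\to0$. The definition of $h_T$ and the right-continuity of $\phi$ give
$$T\phi(h_T-)\,h_T^{\beta(1+1/p_*)}\le1\le T\phi(h_T)\,h_T^{\beta(1+1/p_*)}.\tag{6.4}$$
The upper bound follows from (6.4), Lemma 6.3 and Theorem 3.2.

For the lower bound we mark a few cells, and delay repairs so that marked cells are hidden whenever possible. The marks raise the response under one law and leave it unchanged under the other. The gaps are the same under both laws.

*Step 1: the responses.* Put $h=h_T$ and define $u$ by $e^{-p_*u}=h^\beta$, so that $u\to\infty$ with $T$. Let $\gamma\in(0,1)$ be a small constant that does not depend on $T$. Set
$$g(z)=\big(1-(d(x,z)/h)^\beta\big)_+,\qquad\varepsilon_j=\gamma\,g(\chi_j)\,e^{-r_j}.$$
Given $\mathcal D=\sigma(U,\chi_j:j\in\mathbb Z)$, take the following independent objects:

- fair coins $\xi_j\in\{0,1\}$;
- marks $\eta_j\in\{0,1\}$ with mean $\varepsilon_j$;
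- Poisson processes $\Pi^f$ and $\Pi^r$ with rates $\lambda(X_t)$ and $\rho(X_t)$.

Choose $y_0,y_1$ with $\psi(y_i)=i$. On $I_j$, put $Y_t=y_{\xi_j}$ under $P_0$, and $Y_t=y_{\xi_j\vee\eta_j}$ under $P_1$. The regression functions are $m_0=\frac12$ and $m_1=\frac12+\frac12\gamma\omega g$. By Lemma 6.3, (A3)(i) holds when $\gamma e^{c_1}\le2c_m$, and
$$m_1(x)-m_0(x)\ge\tfrac12\gamma e^{-c_1}h^\beta.\tag{6.5}$$

*Step 2: the gaps.* Call cell $j$ *exposed* if $\Pi^f$ has no point in $(\ell_j,s_j]$. Given $\mathcal D$, this has probability $e^{-(u-r_j)}$. For a cell that is not exposed, let $\sigma_j$ be the first such point.

Let $S$ be the union of the intervals $[\sigma_j,s_{j+1})$ over the cells that are marked ($\eta_j=1$) and not exposed. Let $\mathcal R$ consist of the points of $\Pi^r\setminus S$ and the right endpoints of the components of $S$. Almost surely $\mathcal R$ is locally finite and disjoint from $\Pi^f$.

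Under both laws, put $\zeta_t=1$ if the last point of $\Pi^f\cup\mathcal R$ in $(-\infty,t]$ belongs to $\mathcal R$, and $\zeta_t=0$ otherwise. Two properties follow.

(a) $\zeta=0$ on $S$. Indeed, each interval $[\sigma_j,s_{j+1})$ making up $S$ starts at a point of $\Pi^f$ and contains no point of $\mathcal R$.

(b) If $v\in\Pi^r$, $v\le v'$ and $v'\notin S$, then $\mathcal R$ meets $[v,v']$. Indeed, either $v\notin S$, or the component of $S$ containing $v$ ends by time $v'$.

Both laws are factors of the suspension flow over an i.i.d. sequence of cells, so they are stationary and ergodic. Consider the filtration generated by the past of $\Pi^f$ and by all of $\mathcal D$, $(\xi_j)$, $(\eta_j)$ and $\Pi^r$. The process $\zeta$ is adapted to it, and $N(dt)=\zeta_{t-}\Pi^f(dt)$. Thus $N$ has intensity $\zeta_t\lambda(X_t)$ in this filtration, and hence in the smaller filtration $(\mathcal H_t)$. This is (A1).

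*Step 3: verification of (A2).* Put $J_j=[\ell_j,s_{j+1}]$, and let $W$ be the union of the $J_j$ over the marked cells. This union is locally finite, and $S$ lies in its interior. For every $v$,
$$\sum_{j:\,v\in J_j}\varepsilon_j\exp\int_{\ell_j}^v\rho\ \le\ \gamma\sum_{j:\,s_{j+1}\ge v}\exp\int_{s_j}^v\rho\ \le\ \gamma\Big(2e^{c_1}+\frac1{1-e^{-c_0}}\Big)=:q,\tag{6.6}$$
where the integrals are signed. Take $\gamma$ small enough that $q<1$.

Fix $t$. A *chain* of length $k$ is a sequence of marked cells $j_1>\dots>j_k$ with $t\in J_{j_1}$ and $\ell_{j_i}\in J_{j_{i+1}}$ for $i<k$. Its weight is $\exp\int_{\ell_{j_k}}^t\rho\ge1$. The marks are conditionally independent, so $k$ applications of (6.6) show that the total weight of the chains of length $k$ has conditional mean at most $q^k$. In particular, chain lengths are a.s. bounded.

If $t\in W$, let $t_*$ be the left endpoint of its component; otherwise put $t_*=t$. A chain with $\ell_{j_k}>t_*$ can be extended. So when $t\in W$, some chain has $\ell_{j_k}=t_*$. Consequently
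$$\mathbb P(t\in W\mid\mathcal D)\le q,\qquad\mathbb E\Big[\mathbf 1\{t\in W\}\exp\int_{t_*}^t\rho\ \Big|\ \mathcal D\Big]\le\frac q{1-q}.\tag{6.7}$$

In both cases $t_*\notin S$. By (b), if $\zeta=0$ on $[s,t]$, then $\Pi^r$ has no point in $(s,t_*]$. Given $\mathcal D$, the set $W$ is independent of $\Pi^r$, and $\zeta_s$ is independent of the points of $\Pi^r$ after $s$. Separating the cases $t\notin W$ and $t\in W$, we obtain
$$\mathbb P(\zeta=0\text{ on }[s,t]\mid\mathcal D)\le\Big\{\mathbb P(\zeta_s=0\mid\mathcal D)+\frac q{1-q}\Big\}\exp\Big(-\int_s^t\rho\Big).$$

By (b) again, $\zeta_s=1$ whenever $s\notin W$ and $(s-1,s]$ contains a point of $\Pi^r$ but none of $\Pi^f$. Hence
$$\mathbb P(\zeta_s=1\mid\mathcal D)\ge e^{-c_1}(1-e^{-c_0})-q .$$
For small $\gamma$, the expression in braces is therefore at most $1$. Since $\mathcal X\subset\mathcal D$, (A2) holds with $\Gamma=1$.

*Step 4: verification of (A3)(ii).* Take any horizon $T'$ and bandwidth $h'$. Let $\tau_j$ be the length of $I_j\cap[0,T']$ and $K_j=K(d(x,\chi_j)/h')$. Since $\sum\tau_j=T'$ and $\sum\tau_j^2\le T'$, independence of the cells gives the bound for $D_{T'}$, and both bounds under $P_0$.

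Under $P_1$, the second integral in (A3)(ii) equals
$$\sum_j\tau_jK_j\Big(\xi_j\vee\eta_j-\frac{1+\varepsilon_j}2\Big)+\frac\gamma2\sum_j\tau_jK_j\,g(\chi_j)(e^{-r_j}-\omega).$$
Given $\mathcal D$, the terms of the first sum are independent and centred. Its second moment is thus at most $T'\phi(h')/4$.

Given $U$, the terms of the second sum are centred and $k_u$-dependent, and $|e^{-r_j}-\omega|\le e^{-p_0u}$. The second part thus has second moment at most $(2k_u+1)e^{-2p_0u}\,T'\phi(h')/4$. For large $u$, Minkowski's inequality gives (A3)(ii) with $\kappa=1$. Hence $P_0,P_1\in\mathcal P$.

*Step 5: information.* Reveal the design, $\Pi^f$, $\Pi^r$, and the pairs $(\xi_j,\eta_j)$ of all cells that are not exposed. These variables have the same law under $P_0$ and $P_1$, and they determine $\zeta$. By (a), on a cell that is not exposed we have $\zeta_tY_t=\zeta_ty_{\xi_j}$ under both laws.

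The record is therefore the same function, under both laws, of the revealed variables and of the responses on the exposed cells meeting $[0,T]$. Given the revealed variables, the values of $\psi(Y)$ on those cells are independent Bernoulli variables. Their means are $\frac12$ under $P_0$ and $\frac12(1+\varepsilon_j)$ under $P_1$. Each contributes at most $\varepsilon_j^2$ to the Kullback–Leibler divergence.

Only cells with $0\le j<T+1$ meet $[0,T]$. By data processing, Lemma 6.3 and (6.4), the divergence between the two laws of the record is, for $T\ge2$, at most
$$(T+2)\,\mathbb E\big[\varepsilon_0^2e^{-(u-r_0)}\big]\le(T+2)\,\gamma^2\omega e^{-u}\phi(h-)\le2\gamma^2e^{c_1}.$$

For small $\gamma$, Pinsker's inequality bounds the total variation distance by $\frac12$. The hazard $\zeta_t\lambda(X_t)$ is a function of the record, so it adds no information. By Le Cam's two-point inequality, every estimator has risk at least $\frac14(m_1(x)-m_0(x))$ under one of the two laws. Now apply (6.5). ∎

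### Proof of Proposition 3.5

On $\{D_T>0\}$, the estimator before truncation differs from $\widetilde m_T$ by
$$\frac1{D_T}\int_{(0,T]}\frac{\Delta_t\psi(Y_t)}{\rho(X_t)}\big(N'(dt)-(1-\zeta_t)\rho(X_t)dt\big).$$
The integrand is bounded and $\mathcal Z$-measurable, hence predictable. By the martingale isometry, the second moment of this difference given $\mathcal Z$ is at most $1/(c_0D_T)$. Truncation can only reduce the error, and (6.3) completes the proof. ∎

### Proof of Proposition 3.6

Apply Chebyshev's inequality to $Q_T$ in Lemma 6.2, noting that $v_T$ is $\mathcal Z$-measurable. ∎

### Proof of Proposition 3.7

Let $\Pi$ and $\Pi'$ be Poisson processes with rates $c_0$ and $\delta^{-1}\log2$, independent of each other and of $X$. Let $A_t$ be the minimum of $\delta$ and the time since the last point of $\Pi'$. Define the first law by $Y_t\in\{y_0,y_1\}$ and
$$\psi(Y_t)=\mathbf 1\{A_t=\delta\},\qquad\zeta_t=\mathbf 1\{\Pi\cap(t-A_t,t]=\emptyset\}.$$
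Then $m\equiv\frac12$ and $\mathbb P(\zeta_0=1\mid A_0=\delta)=e^{-c_0\delta}$. Since $\mathbb E[A_0\mid A_0<\delta]\le\delta/2$, Jensen's inequality gives $\mathbb P(\zeta_0=1\mid A_0<\delta)\ge e^{-c_0\delta/2}$. Hence
$$\vartheta:=\mathbb P(\psi(Y_0)=1\mid\zeta_0=1)\le\frac1{1+e^{c_0\delta/2}}=\frac12-\frac12\tanh\frac{c_0\delta}4 .$$

The second law is a MAR counterpart of the first, in the spirit of Molenberghs et al. (2008). Give $\Pi'$ the rate $\delta^{-1}\log(1/\vartheta)$ and define $Y$ as before, so that $m\equiv\vartheta$. Put $\zeta_t=\mathbf 1\{\Pi\cap(t-\delta',t]=\emptyset\}$, where $\delta'\in(0,\delta]$ is chosen to leave $\mathbb P(\zeta_0=1)$ unchanged.

Under both laws, $(Y_t,\zeta_t)$ depends only on the Poisson points in $(t-\delta,t]$. The sampled pairs $(\zeta_{k\delta},\zeta_{k\delta}Y_{k\delta})$ are therefore i.i.d. and independent of $X$. Their distribution is the same under the two laws by construction.

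It remains to check that both laws belong to $\mathcal P$.

- They are ergodic, because the Poisson flow is mixing and independent of $X$.
- The left endpoints $t-A_t$ and $t-\delta'$ are nondecreasing. So $N(dt)=\zeta_{t-}\Pi(dt)$, which gives (A1).
- If $\zeta=0$ on $[s,t]$, then each of $k=\lfloor(t-s)/\delta\rfloor+1$ fixed disjoint intervals of length $\delta$ contains a point of $\Pi$. This has probability at most $(c_0\delta)^k\le e^{-c_1(t-s)}$, which gives (A2).
- The function $m$ is constant, and $Y$ is $\delta$-dependent and independent of $X$. The second variance in (A3)(ii) is thus at most $\delta T\phi(h)/2$, and the first is at most $T\phi(h)$ for any step design. This gives (A3). ∎
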